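\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\stp}{\mathrm{stop}}
\newcommand{\mdet}{m_{\mathrm{det}}}
\newcommand{\mrand}{m_{\mathrm{rand}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Memory Cost of Near-Optimal Secure Control in Concurrent Stopping Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Niu and Clark seek controllers for concurrent stochastic games that maximize the worst-case probability of a linear temporal logic task and, subject to this, minimize the number of invariant violations per cycle. They consider only stationary policies. In this paper, we ask how many memory states are needed to come within $\epsilon$ of the cost of the best history-dependent policy. We study stopping games that are absorbed within $H$ steps in expectation and whose maximal satisfaction probability is at least $1/2$. For $H\geq 28$ and $\epsilon$ at most a small constant multiple of $1/H$, we determine the worst case over these games up to constant factors. If the satisfaction probability must be exactly maximal, the answer is $\Theta(H/\epsilon)$, even when the memory is updated at random and hidden from the adversary. If the probability may drop by $\epsilon$, the answer is $\Theta(\sqrt{H/\epsilon})$ with random updates and remains $\Theta(H/\epsilon)$ with deterministic updates. The hard games depend on $H$ and $\epsilon$. For every $\delta>0$, we also construct a single game with $H=4$ that requires $\epsilon^{-1/2+\delta}$ memory states for all small $\epsilon$.
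\end{abstract}

\section{Introduction}\label{sec:intro}

A cyber-physical system under attack may be unable to meet all of its requirements. The designer must then rank them, for example by placing the completion of a mission above the avoidance of occasional safety violations. Linear temporal logic (LTL) can express both kinds of requirement, and a concurrent stochastic game (SG) can describe a plant on which a controller and an adversary act simultaneously.

Niu and Clark \cite{niu} formalize this ranking for a specification $\phi_1\land\psi$, where $\phi_1$ is an LTL task and $\psi$ is an invariant. Among the policies that maximize the worst-case probability of $\phi_1$, they look for one that minimizes the average cost per cycle (ACPC) incurred by violating $\psi$. Their policies are stationary on the product of the SG with an automaton for $\phi_1$. Non-stationary policies are left for future work.

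Additional memory can be useful even when each criterion alone has a stationary optimal policy. An adversary that attacks the invariant may give away some satisfaction probability in doing so. A controller that remembers how much was given away can later spend this surplus on avoiding violations. The surplus is a real number, and so a finite controller has to round it.

In this paper, we determine what this rounding costs. We work with stopping games of horizon $H$, in which the play is absorbed within $H$ steps in expectation. Table~\ref{tab:main} summarizes the worst-case bounds. Our contributions are the following.

\begin{itemize}
\item For the problem as posed in \cite{niu}, where the probability must be exactly maximal, we show that $\Theta(H/\epsilon)$ memory states are necessary and sufficient in the range of Table~\ref{tab:main}. A deterministic automaton attains the upper bound. The lower bound holds for memory that is random and hidden.

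\item In the same range, we show that a tolerance of $\epsilon$ in the probability and random memory updates together reduce the requirement to $\Theta(\sqrt{H/\epsilon})$. Neither of them alone changes its order. The main step is to prove that no finite controller can keep rounding errors from accumulating over the horizon.

\item For every $\delta>0$, we give one game of horizon four that requires $\epsilon^{-1/2+\delta}$ memory states for all small $\epsilon$, even with the tolerance and with random updates. Thus the exponent $1/2$ cannot be lowered by allowing the constants to depend on the game.
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case number of memory states for excess cost $\epsilon$ in stopping games of horizon $H$ with maximal satisfaction probability $p^*\geq1/2$. Here $H\geq28$ and $\epsilon\leq\kappa/H$ for an absolute constant $\kappa>0$.}
\label{tab:main}
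\begin{tabular}{lcc}
\toprule
Required probability & Deterministic updates & Random updates\\
\midrule
$p^*$ & $\Theta(H/\epsilon)$ & $\Theta(H/\epsilon)$\\
$p^*-\epsilon$ & $\Theta(H/\epsilon)$ & $\Theta(\sqrt{H/\epsilon})$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} defines the games and the two criteria. Section~\ref{sec:model} describes finite-memory controllers and the form of our examples. Sections~\ref{sec:exact} and~\ref{sec:relaxed} treat the exact and the relaxed probability constraint. Section~\ref{sec:case} analyzes the game of horizon four, and Section~\ref{sec:conclusion} gives conclusions.

\section{Related Work}\label{sec:related}

The ACPC problem under an LTL constraint is studied for Markov decision processes (MDPs) in \cite{ding} and for concurrent SGs in \cite{niu}. Stationary policies are optimal for a single criterion in stopping games, a result that goes back to \cite{shapley}. They also suffice for several reachability criteria in MDPs with absorbing targets \cite{etessami}. Memory bounds for a single criterion in other classes of games are given in \cite{counter,kiefer,hansen}. The need for memory in the present paper comes from combining two criteria with an adversary.

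Turn-based SGs with several objectives are investigated in \cite{chenMFCS}, where it is shown that exact achievement can require infinite memory. Controllers that store corner points of approximate Pareto sets and update them at random are synthesized in \cite{chenQEST}. Random and deterministic updates are compared for exact objectives in \cite{precisely}. For turn-based stopping games with two objectives, Brenguier and Forejt prove that the Pareto curve has finitely many extremal points \cite[Thm.~6]{brenguier}. For discounted repeated games with vector losses, finite-state approximations are obtained from a grid on the Pareto frontier in \cite{kamble}. These are the closest results that we know. To our knowledge, they do not provide matching lower bounds on memory in terms of the accuracy and the horizon.

Our upper bounds combine known ideas, namely the storage of promised continuation values \cite{aps,chenQEST,kamble} and the approximation of convex sets by polygons \cite{dudley,bronshtein}. The lower bounds are the main contribution. They weight the adversary's inputs by a martingale, as in the duality between vector payoffs and games with incomplete information \cite{demeyer}. In that setting, Mayberry \cite{mayberry} gave a discounted game whose value has infinitely many corners. Section~\ref{sec:case} can be viewed as a quantitative form of this phenomenon that also covers hidden memory.

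Two of our constructions force the controller to add random numbers with finite memory. Related lower bounds are known for the coin problem \cite{coin}, and the accumulation of mean-square error along a chain of encoders is analyzed in \cite{yang}. We need the number of states up to a constant factor. To obtain it, we adapt the method of sliding paraboloids from the regularity theory of elliptic and parabolic equations \cite{tso,savin}.

\section{Preliminaries}\label{sec:prelim}

In this section, we define stopping games and specialize the criteria of \cite{niu} to them.

\subsection{Stochastic Games}

An SG has a finite state set $S$, an initial state $s_0$, and finite action sets for the controller and the adversary at each state. At state $s$, the players choose actions $a$ and $b$ simultaneously, and the next state is $s'$ with probability $Pr(s,a,b,s')$. As in \cite{niu}, a \emph{policy} of either player maps each finite sequence of states to a distribution over actions. Control policies are denoted by $\mu$ or $\nu$, and adversary policies by $\tau$.

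\begin{definition}
(Stopping Game): A stopping game is an SG with three absorbing states, called fail, clean, and dirty, in which the play is absorbed with probability one however the actions are chosen. All other states, including $s_0$, are called transient. The game has horizon $H$ if, from every state and however the actions are chosen, the expected number of visits to transient states is at most $H$.
\end{definition}

\subsection{Satisfaction Probability and ACPC}

We take $\phi_1=\Box\Diamond\,\mathrm{goal}$ and $\psi=\Box\neg\,\mathrm{unsafe}$. The label goal holds at clean and dirty, and the label unsafe holds at dirty. Each visit to goal completes a cycle, and each violation of $\psi$ costs one unit. Let
\begin{align*}
X&=\Prob(\text{the play ends in clean or dirty}),\\
Y&=\Prob(\text{the play ends in dirty}).
\end{align*}
Then $X$ is the probability of $\phi_1$. The ACPC of \cite{niu} is the limiting expected number of violations per cycle conditioned on $\phi_1$, which here equals $Y/X$.

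We evaluate both criteria from $s_0$ in the worst case. Define
\begin{equation*}
p^*=\max_\mu\inf_\tau X,\qquad
J^*=\min_{\mu:\ \inf_\tau X=p^*}\ \sup_\tau\frac{Y}{X},
\end{equation*}
and assume $p^*>0$. The set of control policies is compact in the product topology. The probability of not being absorbed after $k$ steps is at most $H/k$, so $X$ and $Y$ are continuous in $\mu$, uniformly in $\tau$. Hence the maximum and the minimum above are attained. We fix a policy $\mu^*$ that attains $J^*$.

\section{System Model}\label{sec:model}

In this section, we describe the controllers to which our bounds apply. We then introduce the form shared by all of our examples.

\subsection{Finite-Memory Controllers}

\begin{definition}
(Controller): A controller with $m$ memory states keeps a variable $q\in\{1,\ldots,m\}$ with a given initial distribution. It draws its action from a distribution that depends on $(s,q)$. After each transition, it draws its new memory state from a distribution that depends on $(s,q,a,b,s')$. It has deterministic updates if the initial memory state is fixed and the new memory state is a function of $(s,q,s')$.
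\end{definition}

A controller with deterministic updates may still randomize its actions. It is a stationary policy on the product of the game with a deterministic automaton, and the case $m=1$ is a stationary policy on the game itself. Since $\tau$ depends only on states, random memory is hidden from the adversary.

\begin{definition}
(Near-Optimality): A controller is $(\eta,\epsilon)$-optimal if, against every adversary policy,
\begin{equation*}
X\geq p^*-\eta\qquad\text{and}\qquad Y\leq(J^*+\epsilon)X.
\end{equation*}
\end{definition}

Let $\mrand(H,\eta,\epsilon)$ be the least $m$ such that every stopping game with horizon $H$ and $p^*\geq1/2$ has an $(\eta,\epsilon)$-optimal controller with $m$ memory states. Define $\mdet(H,\eta,\epsilon)$ in the same way for deterministic updates. Throughout, $0<\epsilon\leq1$.

\subsection{Scoring Protocols}

A \emph{protocol} is a finite or infinite sequence of rounds $t=0,1,\ldots$. In round $t$, the players simultaneously choose actions $a$ and $b$ from finite sets, and two marks $u_t(a,b)$ and $c_t(a,b)$ are recorded. The adversary may have an action $\stp$, which makes the current round the last one. We require weights $\pi_t>0$ with $\sum_t\pi_t=1$ and a constant $W$ such that
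\begin{equation}\label{eq:weights}
|u_t(a,b)|\leq W\pi_t,\qquad |c_t(a,b)|\leq W\pi_t.
\end{equation}

We turn a protocol into a game as follows. For $|u|,|c|\leq1$, let $\Lambda(u,c)$ be the distribution on the absorbing states with $X=1/2+u/8$ and $Y=X/2+c/8$. It is well defined because $0\leq Y\leq X\leq1$.
\begin{itemize}
\item At $s_0$, the adversary either aborts or moves to a state $d_0$. Aborting leads to clean or fail with probability $1/2$ each.
\item Round $t$ is played at state $d_t$. With probability $\pi_t/\sum_{i\geq t}\pi_i$, the play is then absorbed according to $\Lambda(u_t/(W\pi_t),c_t/(W\pi_t))$.
\item Otherwise, if $b=\stp$, the play is absorbed according to $\Lambda(0,0)$. If $b\neq\stp$, it moves to a state $(t,b)$, which displays $b$, and from there to $d_{t+1}$.
\end{itemize}
Our only infinite protocol has $\pi_t=2^{-t-1}$, and its action sets and normalized marks do not depend on $t$. In that case we drop the index $t$ from the states, which gives a finite game.

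An \emph{input} $\omega$ is a fixed sequence of adversary actions for the whole protocol. Given a controller, let $\UU(\omega)$ and $\CC(\omega)$ be the expected sums of the marks $u_t$ and $c_t$ when it is run through all rounds of $\omega$ without absorption. The next lemma translates near-optimality into inequalities on these sums.

\begin{lemma}\label{lem:protocol}
Let $0\leq V\leq W$ and $\theta=V/(4W)$. Suppose that some rule, which chooses a mixed action in each round from the adversary's earlier actions, achieves $\UU(\omega)=0$ and $\CC(\omega)\leq-V$ for all inputs. Then $p^*=1/2$, and every $(\eta,\epsilon)$-optimal controller satisfies, for all inputs,
\begin{equation}\label{eq:protocol}
\UU(\omega)\geq-8W\eta,\quad \CC(\omega)+\theta\UU(\omega)\leq-V+8W\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
For each round $t$ of an input, the lottery of that round is used with probability $\pi_t$, independently of the controller's choices. Hence
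\begin{equation}\label{eq:XY}
X=\frac12+\frac{\UU(\omega)}{8W},\qquad Y-\frac X2=\frac{\CC(\omega)}{8W}.
\end{equation}
The given rule is a policy, since the states display the adversary's actions. Before absorption, the states carry no other information, so every adversary policy acts as a mixture of aborting and of inputs. The rule therefore guarantees $X=1/2$ and $Y/X\leq1/2-\theta$. Aborting shows that $p^*\leq1/2$. Thus $p^*=1/2$ and $J^*\leq1/2-\theta$.

An $(\eta,\epsilon)$-optimal controller now satisfies $X\geq1/2-\eta$ and $Y-X/2\leq\epsilon-\theta X$. Substituting \eqref{eq:XY} gives \eqref{eq:protocol}.
\end{proof}

\subsection{Random Inputs}\label{sec:random}

The protocols of Sections~\ref{sec:exact} and~\ref{sec:relaxed} have integer parameters $n\geq12$ and $N\geq1$, and rounds $0,\ldots,n+1$. Set
\begin{equation*}
N_0=2nN,\qquad N_1=\cdots=N_n=N,\qquad K=3nN.
\end{equation*}
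In round $t\leq n$, the adversary may name an integer $\xi_t\in[-N_t,N_t]$. In round $n+1$, the controller announces an integer $j\in[-K,K]$. We write $\ell_t=\xi_0+\cdots+\xi_t$ and $\ell_{-1}=0$. The weights are $\pi_0=\pi_{n+1}=1/3$ and $\pi_t=1/(3n)$ otherwise. The resulting game has $O(nN)$ states and horizon $2n+4$.

To analyze a controller with $m$ memory states, we draw the $\xi_t$ independently and uniformly. Let $M_t$ be the memory state on arrival at $d_{t+1}$. We use three facts.
\begin{itemize}
\item[(F1)] The variable $\xi_t$ is independent of $(\ell_{t-1},M_{t-1})$ and of the controller's action in round $t$.
\item[(F2)] Given $M_{t-1}$, the pair $(\xi_t,M_t)$ is independent of $\ell_{t-1}$. Given $M_n$, the announcement $j$ is independent of $\ell_n$.
\item[(F3)] With $\rho=1/(4nN+1)$, we have $\Prob(\ell_t=i)\leq\rho$ for $0\leq t\leq n$ and all integers $i$, with equality if $|i|\leq nN$.
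\end{itemize}
The first two hold because the players move simultaneously and $d_t$ records nothing but $t$. The third follows by conditioning on $\xi_1,\ldots,\xi_t$, whose sum lies in $[-nN,nN]$.

\section{Problem Formulation - Exact Satisfaction Probability}\label{sec:exact}

In this section, the satisfaction probability must equal $p^*$. We first construct a controller and then show that its size has the optimal order.

\subsection{Problem Statement}

\begin{problem}\label{prob:exact}
Given a stopping game and $\epsilon>0$, find a $(0,\epsilon)$-optimal controller with as few memory states as possible.
\end{problem}

\subsection{Constructing the Controller}

For a policy $\nu$ that starts at state $s$, define its guarantees
\begin{equation*}
x(\nu)=\inf_\tau X,\qquad y(\nu)=\sup_\tau\,(Y-J^*X).
\end{equation*}
The set $Z(s)$ of all pairs $(x(\nu),y(\nu))$ is a compact subset of the unit square $[0,1]\times[-J^*,1-J^*]$. Note that $x(\mu^*)=p^*$ and $y(\mu^*)\leq0$. Our controllers keep a finite list of policies at each state and return to the list after every step.

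\begin{lemma}\label{lem:round}
Let $\delta_1,\delta_2\geq0$. Suppose that each transient state $s$ has policies $\nu_{s,1},\ldots,\nu_{s,m}$ with the following property. For every policy $\nu$ from $s$, there is a distribution $r_\nu$ on $\{1,\ldots,m\}$ such that
\begin{align*}
\textstyle\sum_q r_\nu(q)\,x(\nu_{s,q})&\geq x(\nu)-\delta_1,\\
\textstyle\sum_q r_\nu(q)\,y(\nu_{s,q})&\leq y(\nu)+\delta_2.
\end{align*}
Then a controller with $m$ memory states guarantees $X\geq p^*-H\delta_1$ and $Y-J^*X\leq H\delta_2$, even if the adversary sees its memory. It has deterministic updates if every $r_\nu$ is a point mass.
\end{lemma}

\begin{proof}
Draw the initial memory state from $r_{\mu^*}$. At $(s,q)$, play the first mixed action of $\nu=\nu_{s,q}$. If the next state $s'$ is transient, draw the new memory state from $r_{\nu[s']}$, where $\nu[s']$ is the continuation of $\nu$ after $s'$.

Against $\nu$, the adversary can play any action $b$ and then an arbitrarily good response to $\nu[s']$. Hence, for every $b$,
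\begin{equation*}
\sum_{a,s'}\nu(s,a)Pr(s,a,b,s')\,x(\nu[s'])\geq x(\nu),
\end{equation*}
and the reverse inequality holds for $y$. Let $x_k=x(\nu_{s_k,q_k})$ if the state $s_k$ at time $k$ is transient. Otherwise let $x_k$ be the indicator that $s_k\neq\text{fail}$. Then $\E x_0\geq p^*-\delta_1$ and
\begin{equation*}
\E x_{k+1}\geq\E x_k-\delta_1\Prob(s_{k+1}\text{ is transient}).
\end{equation*}
Since $\E x_k\to X$, summation gives $X\geq p^*-H\delta_1$. The same argument for $y$ gives the second bound.
\end{proof}

\begin{proposition}\label{prop:det}
Every stopping game with horizon $H$ and $p^*>0$ has a $(0,\epsilon)$-optimal controller with deterministic updates and $m=\lceil H/(p^*\epsilon)\rceil$ memory states.
\end{proposition}

\begin{proof}
Cover $[-J^*,1-J^*]$ by $m$ closed intervals of length $1/m$. For each state and each interval, select a policy that maximizes $x(\nu)$ among those with $y(\nu)$ in the interval, if there are any. Lemma~\ref{lem:round} applies with point masses, $\delta_1=0$, and $\delta_2=1/m$. It gives $X\geq p^*$ and $Y-J^*X\leq p^*\epsilon\leq\epsilon X$.
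\end{proof}

\subsection{A Matching Lower Bound}

We use the random inputs of Section~\ref{sec:random}. The following lemma says that a memory which follows the partial sums with small total error needs a constant fraction of their possible values.

\begin{lemma}\label{lem:first}
Let $N\geq n$. For $0\leq t\leq n$, let $\hl_t$ be a real function of $M_t$. Set $\hl_{-1}=0$ and $e_t=\hl_{t-1}+\xi_t-\hl_t$. If $\sum_{t=0}^n\E|e_t|\leq n/8$, then $m\geq nN$.
\end{lemma}

\begin{proof}
Choose $t\geq1$ with $\E|e_t|\leq1/8$. We have $\ell_{t-1}-\hl_{t-1}=\sum_{i<t}e_i$. By Markov's inequality, the event
\begin{equation*}
|e_t|<1/2\quad\text{and}\quad|\ell_{t-1}-\hl_{t-1}|\leq N
\end{equation*}
has probability at least $1-1/4-1/8=5/8$. On this event, one of the at most $m$ values $z$ of $\hl_t$ satisfies
\begin{equation*}
|\ell_{t-1}-z|<2N+\tfrac12,\qquad|\hl_{t-1}+\xi_t-z|<\tfrac12.
\end{equation*}
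For fixed $z$, the first condition has probability at most $(4N+1)\rho$ by (F3). Given $(\ell_{t-1},M_{t-1})$, the second has probability at most $1/(2N+1)$ by (F1). Hence $2\rho m\geq5/8$, which implies $m\geq nN$.
\end{proof}

We now construct a game in which overestimating the sum costs an exponentially growing amount of satisfaction probability. This removes the benefit of random rounding.

\begin{theorem}\label{thm:exact}
There is an absolute constant $\kappa>0$ such that, for $H\geq28$ and $0<\epsilon\leq\kappa/H$,
\begin{equation*}
\frac{\kappa H}{\epsilon}\leq\mrand(H,0,\epsilon)\leq\mdet(H,0,\epsilon)\leq\Big\lceil\frac{2H}{\epsilon}\Big\rceil.
\end{equation*}
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:det}. For the lower bound, let $n=\lfloor(H-4)/2\rfloor$, so that $n\geq\max\{12,H/3\}$. Let $N=\lfloor1/(144000\epsilon)\rfloor$. If $\kappa$ is small enough, then $N\geq n$.

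We first define the protocol. In round $t\leq n$, the controller chooses $a\in\{0,1\}$, and the adversary either names $\xi_t$ or stops. The marks are
\begin{equation*}
(u_t,c_t)=\begin{cases}
\big((2^{\xi_t+N_t}-1)a,\ (\xi_t-N_t)/K\big)&\text{if }b=\xi_t,\\
(-a,\ 0)&\text{if }b=\stp.
\end{cases}
\end{equation*}
In round $0$, a credit $4^{-K}$ is added to $u_0$ in both cases. In the last round,
\begin{equation*}
u_{n+1}=-2^{j-K},\qquad c_{n+1}=(K-j)/K.
\end{equation*}
After all marks $u_t$ are multiplied by $4^{-K}/n$, condition \eqref{eq:weights} holds with $W=6$. Only the sign of $\UU$ will matter, so we omit this factor below.

Let $\beta_t=4^{-K}\prod_{i\leq t}2^{\xi_i+N_i}$. Then $\beta_{-1}=4^{-K}$, all $\beta_t$ are at most one, and $\beta_n=2^{\ell_n-K}$. Consider the rule that plays $a=1$ with probability $\beta_{t-1}$ in round $t$ and announces $j=\ell_n$. Until the adversary stops, the expected sum of its marks $u_0,\ldots,u_t$ is $\beta_t$. Hence it achieves $\UU=0$ on every input. It achieves $\CC=0$ if the adversary never stops and $\CC\leq0$ otherwise. By Lemma~\ref{lem:protocol} with $V=0$, every $(0,\epsilon)$-optimal controller satisfies $\UU\geq0$ and $\CC\leq48\epsilon$ on every input.

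We next show that such a controller must estimate $\ell_n$. Fix an input without a stop. Let $B_t$ be the expected sum of $u_0,\ldots,u_t$, with $B_{-1}=4^{-K}$. Let $\alpha_t$ be the probability that $a=1$ in round $t$. The input that agrees with the given one before round $t$ and then stops shows that $\alpha_t\leq B_{t-1}$. Therefore
\begin{equation*}
B_t=B_{t-1}+(2^{\xi_t+N_t}-1)\alpha_t\leq2^{\xi_t+N_t}B_{t-1},
\end{equation*}
and $B_n\leq2^{\ell_n-K}$. On the given input, $\UU=B_n-\E2^{j-K}$ and $\CC=\E(\ell_n-j)/K$. Averaging over the random input yields
\begin{equation}\label{eq:expsum}
\E\,2^{j-\ell_n}\leq1,\qquad\E(\ell_n-j)\leq48K\epsilon\leq n/1000.
\end{equation}

Finally, we apply Lemma~\ref{lem:first} to
\begin{equation*}
\hl_t=-\log_2\E\big[2^{-\ell_t}\mid M_t\big].
\end{equation*}
By (F2), $\E2^{j-\hl_n}=\E2^{j-\ell_n}\leq1$. Jensen's inequality gives $\E j\leq\E\hl_n$, and so \eqref{eq:expsum} implies
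\begin{equation*}
\textstyle\sum_t\E e_t=\E(\ell_n-\hl_n)\leq n/1000.
\end{equation*}
Again by (F2), $\E2^{-e_t}=\E2^{\hl_t-\ell_t}=1$. Thus the function $\chi(e)=2^{-e}-1+e\ln2$ satisfies $\E\chi(e_t)=(\ln2)\E e_t$. This function is convex and nonnegative, vanishes at zero, and exceeds $9\cdot10^{-4}$ at $\pm1/16$. It follows that $|e|\leq1/16+50\chi(e)/\ln2$ for all real $e$. Hence
\begin{equation*}
\sum_{t=0}^n\E|e_t|\leq\frac{n+1}{16}+\frac n{20}\leq\frac n8.
\end{equation*}
Lemma~\ref{lem:first} gives $m\geq nN$, which is at least $\kappa H/\epsilon$ for small enough $\kappa$.
\end{proof}

\section{Problem Formulation - Relaxed Satisfaction Probability}\label{sec:relaxed}

The game in Theorem~\ref{thm:exact} relies on exponentially small differences in probability. In this section, we allow the controller to ignore such differences.

\subsection{Problem Statement}

\begin{problem}\label{prob:relaxed}
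Given a stopping game and $\epsilon>0$, find an $(\epsilon,\epsilon)$-optimal controller with as few memory states as possible.
\end{problem}

\subsection{Constructing the Controller}

A random update can interpolate between stored guarantees. The rounding error then becomes quadratic in their spacing.

\begin{proposition}\label{prop:rand}
Every stopping game with horizon $H$ and $p^*>0$ has an $(\epsilon,\epsilon)$-optimal controller with at most $25\sqrt{H/(p^*\epsilon)}$ memory states.
\end{proposition}

\begin{proof}
Let $k=\lceil\sqrt{52H/(p^*\epsilon)}\rceil\geq8$. We claim that $Z(s)$ contains at most $3k$ points whose convex hull is within distance $26/k^2$ of every point of $Z(s)$. This is clear if $Z(s)$ lies on a line.

Otherwise, consider the boundary of the convex hull of $Z(s)$, whose length is at most four. Mark $k$ points equally spaced in arc length, and a support point for each of $k$ equally spaced directions. The arc between consecutive marks has length at most $4/k$ and turns through at most $2\pi/k$. It therefore stays within $8\pi/k^2<26/k^2$ of its chord. Each mark is a convex combination of at most two extreme points, and these belong to $Z(s)$. This proves the claim.

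Lemma~\ref{lem:round} now applies with $m=3k$ and $\delta_1=\delta_2=p^*\epsilon/(2H)$. It gives $X\geq p^*(1-\epsilon/2)$ and $Y-J^*X\leq p^*\epsilon/2\leq\epsilon X$. Finally, $3k\leq25\sqrt{H/(p^*\epsilon)}$.
\end{proof}

\subsection{A Matching Lower Bound}

We need a version of Lemma~\ref{lem:first} for mean-square error. The difficulty is that the permitted error, of order $\sqrt n$, can be much larger than a single increment $N$. The controller could then try to keep its estimates in a few widely separated clusters. The next lemma rules this out.

\begin{lemma}\label{lem:second}
Let $n\geq12$ and let $N$ be a positive multiple of six. If $\E(j-\ell_n)^2\leq n/360$, then $m\geq nN/1176$.
\end{lemma}

\begin{proof}
We first define a function that records where information about the sum has been lost. We then find one time at which it is almost flat on many blocks of $N$ integers. Finally, we show that each such block needs many memory states.

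\emph{Step 1: The loss function.} Let $\hl_t=\E[\ell_t\mid M_t]$. For integers $i$, define
\begin{equation*}
D_t(i)=\E|\ell_t-i|-\E|\hl_t-i|.
\end{equation*}
By Jensen's inequality, $D_t\geq0$. By (F2), $\hl_{t+1}=\E[\hl_t+\xi_{t+1}\mid M_{t+1}]$. Let $\xi$ be uniform on the integers in $[-N,N]$. Jensen's inequality, (F1), and the symmetry of $\xi$ give
\begin{equation}\label{eq:super}
D_{t+1}(i)\geq\E D_t(i+\xi),\qquad0\leq t<n.
\end{equation}
For real $|v|\leq K$, we have $\sum_{|i|\leq K}|v-i|\geq K(K+1)+v^2$, with equality if $v$ is an integer. Hence
\begin{equation}\label{eq:mass}
\sum_{|i|\leq K}D_n(i)\leq\E\ell_n^2-\E\hl_n^2=\E(\ell_n-\hl_n)^2\leq\frac n{360}.
\end{equation}
The last step uses (F2), by which $j$ cannot have smaller mean-square error than $\hl_n$.

\emph{Step 2: Touching by parabolas.} Set $\zeta=1/(180nN^3)$. Let $I$ be the set of integers $z$ with $|z|\leq nN/2$ and $D_n(z)\leq\zeta nN^2$. By \eqref{eq:mass}, $|I|\geq nN/2$. For $z\in I$, define
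\begin{align*}
F_t(z)&=\min_{i\in\mathbb Z}\big\{D_t(i)+\zeta(i-z)^2\big\},\\
G_t^z(i)&=D_t(i)+\zeta(i-z)^2-F_t(z).
\end{align*}
Both are nonnegative. Let $i_t(z)$ attain the minimum, and set $g_t(z)=\E G_t^z(i_{t+1}(z)+\xi)$. Since $\E\xi=0$ and $\E\xi^2\leq N^2$, inequality \eqref{eq:super} at $i_{t+1}(z)$ gives
\begin{equation}\label{eq:telescope}
0\leq g_t(z)\leq F_{t+1}(z)-F_t(z)+\zeta N^2.
\end{equation}
We have $F_n(z)\leq D_n(z)\leq\zeta nN^2$. Summing \eqref{eq:telescope} therefore shows that
\begin{equation*}
\sum_{t<n}g_t(z)\leq2\zeta nN^2,\qquad\max_{t\leq n}F_t(z)\leq2\zeta nN^2.
\end{equation*}
The second bound implies $|i_t(z)-z|\leq N\sqrt{2n}$. By the first, there is a time $t<n$ at which the mean of $g_t$ over $I$ is at most $2\zeta N^2$. Fix this $t$, and call $z\in I$ \emph{good} if $g_t(z)\leq4\zeta N^2$. At least $nN/4$ points are good.

\emph{Step 3: Counting blocks.} Partition $\mathbb Z$ into blocks of $N$ consecutive integers. For good $z$, consider the $2N+1$ integers within distance $N$ of $i_{t+1}(z)$. They lie in $[-nN,nN]$, because $\sqrt{2n}+1\leq n/2$ for $n\geq12$. They include a whole block $Q(z)$, and
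\begin{equation}\label{eq:block}
\sum_{i\in Q(z)}G_t^z(i)\leq(2N+1)g_t(z)\leq12\zeta N^3=\frac1{15n}.
\end{equation}
Suppose that $z$ and $z'$ are good and $Q(z)=Q(z')$. The difference $G_t^z-G_t^{z'}$ is affine with slope $2\zeta(z'-z)$. Pairing the points of the block at distance $N/2$, we obtain
\begin{equation*}
2\zeta|z-z'|\frac{N^2}4\leq\sum_{i\in Q(z)}\big|G_t^z(i)-G_t^{z'}(i)\big|\leq24\zeta N^3.
\end{equation*}
Thus $|z-z'|\leq48N$, and at most $49N$ good points share a block. There are consequently at least $n/196$ distinct blocks $Q(z)$.

\emph{Step 4: Counting memory states.} Split such a block into $N/3$ consecutive triples $(i-1,i,i+1)$. Call a triple \emph{empty} if $\hl_t$ takes no value in the open interval $(i-1,i+1)$. The second difference of $\E|\hl_t-\cdot|$ on an empty triple is zero. That of $\E|\ell_t-\cdot|$ is $2\rho$ by (F3). Since $G_t^z(i)\geq0$, an empty triple satisfies
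\begin{equation*}
G_t^z(i-1)+G_t^z(i+1)\geq2\rho+2\zeta\geq\frac2{5nN}.
\end{equation*}
By \eqref{eq:block}, at most $N/6$ triples of the block are empty. Each of the others contains its own value of $\hl_t$. As $\hl_t$ takes at most $m$ values, we conclude that $m\geq(n/196)(N/6)$.
\end{proof}

One protocol now gives the lower bounds for both kinds of update.

\begin{theorem}\label{thm:relaxed}
There is an absolute constant $\kappa>0$ such that, for $H\geq28$ and $0<\epsilon\leq\kappa/H$,
\begin{align*}
\kappa\sqrt{H/\epsilon}&\leq\mrand(H,\epsilon,\epsilon)\leq36\sqrt{H/\epsilon},\\
\kappa H/\epsilon&\leq\mdet(H,\epsilon,\epsilon)\leq\lceil2H/\epsilon\rceil.
\end{align*}
\end{theorem}

\begin{proof}
The upper bounds follow from Propositions~\ref{prop:rand} and~\ref{prop:det}. For the lower bounds, let $n=\lfloor(H-4)/2\rfloor$. We choose $N$ below.

In round $t\leq n$, the controller chooses $a_t\in\{-1,1\}$ and the adversary names $\xi_t$. There is no stop action. The marks are
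\begin{align*}
u_t&=-\frac{\xi_t}K,&c_t&=-\frac{2a_t\xi_t}K-\frac{\xi_t^2}{K^2}+3u_t,\\
u_{n+1}&=\frac jK,&c_{n+1}&=\frac{j^2}{K^2}+3u_{n+1}.
\end{align*}
Condition \eqref{eq:weights} holds with $W=12$. The rule that chooses $a_t$ with mean $\ell_{t-1}/K$ and announces $j=\ell_n$ achieves $\UU=\CC=0$, since $\sum_t(2\ell_{t-1}\xi_t+\xi_t^2)=\ell_n^2$. By Lemma~\ref{lem:protocol}, every $(\epsilon,\epsilon)$-optimal controller satisfies, on every input,
\begin{equation}\label{eq:pin}
\UU(\omega)=\frac{\E[j\mid\omega]-\ell_n}K\geq-96\epsilon,\qquad\CC(\omega)\leq96\epsilon.
\end{equation}

Now let the input be random. We have $\E a_t\xi_t=0$ by (F1), and $\sum_t\E\xi_t^2=\E\ell_n^2$. Writing $j^2-\ell_n^2=(j-\ell_n)^2+2\ell_n(j-\ell_n)$, we find
\begin{equation*}
\E\CC=\frac{\E(j-\ell_n)^2}{K^2}+\E\Big[\Big(3+\frac{2\ell_n}K\Big)\UU\Big].
\end{equation*}
The weight $3+2\ell_n/K$ is at least one and has mean three. Together with \eqref{eq:pin}, this gives
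\begin{equation}\label{eq:both}
\frac{\E(j-\ell_n)^2}{K^2}+\E[\UU+96\epsilon]\leq384\epsilon,
\end{equation}
where both terms on the left are nonnegative.

For random updates, let $N$ be the largest multiple of six that does not exceed $(n\epsilon)^{-1/2}/1200$. It is positive if $\kappa$ is small enough. By \eqref{eq:both},
\begin{equation*}
\E(j-\ell_n)^2\leq3456\,n^2N^2\epsilon\leq n/360.
\end{equation*}
Lemma~\ref{lem:second} gives $m\geq nN/1176\geq\kappa\sqrt{H/\epsilon}$ for small enough $\kappa$.

For deterministic updates, let $N=\lfloor1/(9216\epsilon)\rfloor$, which is at least $n$ for small enough $\kappa$. Here $M_t$ is a function of $\xi_0,\ldots,\xi_t$. Let $\hl_t$ be the largest sum of a prefix that leads to the memory state $M_t$. Appending $\xi_t$ to a maximizing prefix for $M_{t-1}$ leads to $M_t$. Hence every error $e_t$ in Lemma~\ref{lem:first} is nonpositive, and $\sum_t|e_t|=\hl_n-\ell_n$. Applying \eqref{eq:pin} to a maximizing input gives $\hl_n\leq\E[j\mid M_n]+96K\epsilon$. By \eqref{eq:both},
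\begin{equation*}
\sum_t\E|e_t|\leq K\,\E[\UU+96\epsilon]\leq1152\,nN\epsilon\leq n/8.
\end{equation*}
Lemma~\ref{lem:first} gives $m\geq nN\geq\kappa H/\epsilon$ for small enough $\kappa$.
\end{proof}

\section{Case Study}\label{sec:case}

The games above grow as $\epsilon$ decreases. In this section, we study a single game in which the controller is forced to follow an exponentially weighted average of the adversary's actions.

\subsection{A Game of Horizon Four}

Fix an integer $R\geq3$ and let $\gamma=1-1/R$. In every round, the adversary either names a digit $d\in\{-R,\ldots,R\}$ or stops. We attach a probability and an affine map to each of these actions:
\begin{align*}
w_d&=\frac1{2(2R+1)},&f_d(\lambda)&=\gamma\lambda+d/R^2,\\
w_{\stp}&=\frac12,&f_{\stp}(\lambda)&=(2-\gamma)\lambda.
\end{align*}
Then $\sum_bw_bf_b(\lambda)=\lambda$. An input $b_0,b_1,\ldots$ defines a sequence by $\lambda_0=0$ and $\lambda_{t+1}=f_{b_t}(\lambda_t)$. It lies in $[-1,1]$ before a stop and in $[-2,2]$ after it.

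A \emph{contract} is a family of pairs $(\bar u_b,\bar c_b)\in[-4,4]^2$, one for each adversary action, such that
\begin{equation}\label{eq:fair}
\sum_bw_b\big(\bar c_b-f_b(\lambda')\bar u_b\big)=0\quad\text{for all }\lambda'\in\mathbb R.
\end{equation}
This condition consists of two rational linear equations, so the contracts form a rational polytope. A control action is a vertex of this polytope together with a guess $\sigma\in\{-1,1\}$. Every contract is thus the mean of a mixed action. The marks in round $t$ are
\begin{equation*}
u_t=2^{-t}(\sigma+\bar u_b),\qquad c_t=2^{-t}\bar c_b+2u_t.
\end{equation*}
Condition \eqref{eq:weights} holds with $\pi_t=2^{-t-1}$ and $W=28$.

Denote the resulting finite game by $\mathcal G_R$. Its transition probabilities are rational. Each round ends in absorption with probability at least $1/2$. In expectation, a play from $s_0$ therefore visits the decision state at most twice and the display states at most once. Hence $\mathcal G_R$ has horizon four.

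\subsection{Memory Requirement}

We first show that a near-optimal controller must guess the sign of $\lambda_t$ well.

\begin{lemma}\label{lem:regret}
In $\mathcal G_R$ we have $p^*=1/2$. Suppose that an $(\epsilon,\epsilon)$-optimal controller is run on independent uniform digits, and let $\sigma_t$ be its guess in round $t$. Then
\begin{equation}\label{eq:regret}
\sum_{t\geq0}4^{-t}\,\E\big[|\lambda_t|-\lambda_t\sigma_t\big]\leq1344\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
Let $\E_\lambda$ denote expectation under uniform digits when the sequence starts at $\lambda\in[-1,1]$. With $\sgn0=0$, define
\begin{align*}
v(\lambda)&=\textstyle\sum_t4^{-t}\,\E_\lambda|\lambda_t|,\\
x(\lambda)&=\textstyle\sum_t(\gamma/4)^t\,\E_\lambda\sgn\lambda_t,
\end{align*}
and $y(\lambda)=\lambda x(\lambda)-v(\lambda)$. Then $|v|,|x|\leq4/3$ and $|y|\leq8/3$. Moreover,
\begin{align}
v(\lambda)&=|\lambda|+\tfrac12\textstyle\sum_dw_d\,v(f_d(\lambda)),\label{eq:v}\\
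x(\lambda)&=\sgn\lambda+\tfrac\gamma2\textstyle\sum_dw_d\,x(f_d(\lambda)).\label{eq:x}
\end{align}

Consider the rule that, when $\lambda_t=\lambda$, guesses with mean $\sgn\lambda$ and uses
\begin{align*}
\bar u_{\stp}&=x(\lambda)-\sgn\lambda,&\bar u_d&=\bar u_{\stp}-\tfrac12x(f_d(\lambda)),\\
\bar c_{\stp}&=y(\lambda),&\bar c_d&=\bar c_{\stp}-\tfrac12y(f_d(\lambda)).
\end{align*}
These numbers lie in $[-4,4]$. The left side of \eqref{eq:fair} has slope zero in $\lambda'$ by \eqref{eq:x}, and it vanishes at $\lambda'=\lambda$ by \eqref{eq:v}. Hence they form a contract. The expected marks telescope along every input, which gives $\UU=x(0)$ and $\CC=y(0)+2x(0)$. By symmetry, $x(0)=0$. Lemma~\ref{lem:protocol} therefore applies with $V=v(0)$. It shows that $p^*=1/2$ and that the given controller satisfies
\begin{equation}\label{eq:fixedineq}
\UU\geq-224\epsilon,\qquad\CC+\theta\UU\leq-V+224\epsilon
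\end{equation}
on every input, where $0\leq\theta\leq1$.

Now draw the adversary's actions independently from $w$ until the first stop, in round $T$. Held constant after time $T+1$, the sequence $\lambda_t$ is a bounded martingale. Let $\lambda_\infty$ be its final value. Since $0\leq2+\theta+\lambda_\infty\leq5$, inequalities \eqref{eq:fixedineq} give
\begin{equation*}
\E\big[\CC-(2+\lambda_\infty)\UU\big]\leq-V+1344\epsilon.
\end{equation*}
By the martingale property, the left side equals
\begin{equation*}
\sum_t2^{-t}\,\E\Big[\mathbf 1_{T\geq t}\big(\bar c_{b_t}-\lambda_{t+1}(\sigma_t+\bar u_{b_t})\big)\Big],
\end{equation*}
where the contract in term $t$ is the one chosen in round $t$. The action $b_t$ is independent of this contract, of $\sigma_t$, and of the past. By \eqref{eq:fair} and $\Prob(T\geq t)=2^{-t}$, the sum reduces to $-\sum_t4^{-t}\E[\lambda_t\sigma_t\mid T\geq t]$. Given $T\geq t$, the earlier actions are independent uniform digits. The definition of $V$ now yields \eqref{eq:regret}.
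\end{proof}

\begin{theorem}\label{thm:fixed}
For every $\delta>0$, there is a stopping game with rational transition probabilities, horizon four, and $p^*=1/2$ with the following property. For all sufficiently small $\epsilon$, every $(\epsilon,\epsilon)$-optimal controller has at least $\epsilon^{-1/2+\delta}$ memory states.
\end{theorem}

\begin{proof}
We use $\mathcal G_R$ with uniform digits and bound the term of \eqref{eq:regret} with index $2t$, where $t\geq1$. Let $h=R^{-t-1}$ and $L=\{kh:k\in\mathbb Z,\ |k|\leq R^t\}$.

We first show that $\lambda_t$ takes each value in $L$ with probability at least $(2R+1)^{-t}$. Numbering the digits backward from the most recent one, we have
\begin{equation*}
\lambda_t=h\sum_{i<t}d_i(R-1)^iR^{t-1-i}.
\end{equation*}
It suffices to show that the sum can equal any integer $k$ with $|k|\leq R^t$. This is clear for $t=1$. For $t>1$, choose $d_{t-1}$ with $|d_{t-1}|<R$ and $kd_{t-1}\geq0$ such that $k-d_{t-1}(R-1)^{t-1}$ is divisible by $R$. The quotient has absolute value at most $R^{t-1}$, and induction applies.

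Next, write $\lambda_{2t}=r+z$, where $r=\gamma^t\lambda_t$. The variable $z$ has the law of $\lambda_t$ and is independent of everything before round $t$. Let $g(q,z)\in[-1,1]$ be the mean of $\sigma_{2t}$ given $z$ and given that the memory state at the start of round $t$ is $q$. Define
\begin{equation*}
\hat r(q)=\frac h2\sum_{z\in L}g(q,z).
\end{equation*}
For $r\in\gamma^tL$, the sum $\sum_{z\in L}\sgn(r+z)$ is within one of $2r/h$. Hence, if $|r-\hat r(q)|\geq3h$, then
\begin{equation*}
\sum_{z\in L}|\sgn(r+z)-g(q,z)|\geq5.
\end{equation*}
At most two points $z\in L$ have $|r+z|<h$, and they contribute at most four to this sum. It follows that
\begin{equation}\label{eq:far}
\sum_{z\in L}\big(|r+z|-(r+z)g(q,z)\big)\geq h.
\end{equation}

Each $\hat r(q)$ is within distance $3h$ of at most $7\gamma^{-t}$ of the $2R^t+1$ points of $\gamma^tL$. Suppose that $m\leq(R-1)^t/7$. Then at least $R^t$ of these points satisfy \eqref{eq:far} for every $q$. Since $|\lambda|-\lambda\sigma$ is never negative, \eqref{eq:regret} gives
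\begin{equation}\label{eq:final}
1344\epsilon\geq4^{-2t}R^t(2R+1)^{-2t}h=\frac{(8R+4)^{-2t}}R.
\end{equation}
For small $\epsilon$, take the largest $t$ for which \eqref{eq:final} fails. Then $m>(R-1)^t/7\geq\kappa_R\,\epsilon^{-e_R}$, where $\kappa_R>0$ depends only on $R$ and
\begin{equation*}
e_R=\frac{\log(R-1)}{2\log(8R+4)}.
\end{equation*}
As $e_R\to1/2$, choosing $R$ with $e_R>1/2-\delta$ completes the proof.
\end{proof}

For $\delta<1/2$, Theorem~\ref{thm:fixed} shows in particular that no finite-memory controller attains both $p^*$ and $J^*$ in this game. This contrasts with turn-based stopping games, whose two-objective Pareto curves are polygons \cite{brenguier}. By Proposition~\ref{prop:rand}, the constant $1/2$ in the theorem cannot be increased.

\section{Conclusion}\label{sec:conclusion}

In this paper, we measured the memory needed to improve the stationary policies of \cite{niu} to within $\epsilon$ of the unrestricted optimum. For stopping games with $p^*\geq1/2$, $H\geq28$, and $\epsilon\leq\kappa/H$, the worst case is $\Theta(H/\epsilon)$ memory states. It falls to $\Theta(\sqrt{H/\epsilon})$ when the controller may both update at random and lose $\epsilon$ of satisfaction probability. Fixed games of horizon four come arbitrarily close to the exponent $1/2$.

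Three questions remain open. Our upper bounds hold for $\epsilon>\kappa/H$, but we have not shown that they are tight there. For a fixed game with the exact probability constraint, our results place the worst exponent only between $1/2$ and $1$. Finally, our upper bounds do not cover games in which the players can avoid absorption.

\end{document}
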